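# Equipartition of Sharpness: Layers That SAM Does Not Perturb Become Sharp

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Maximal Update Parameterization ($\mu$P), standard Sharpness Aware Minimization (SAM) effectively perturbs only the last layer of a wide network. We ask what happens to the other layers during long training, and find that they become sharp by a universal amount. For ReLU and linear networks with $D$ layers, we prove an equipartition law near zero loss: below the edge of stability, every layer without effective perturbations attains average sharpness $2/(D\eta)$, where $\eta$ is the learning rate. To leading order, this value does not depend on the data, their order, the initialization or the perturbation radius. Standard SAM therefore drives sharpness up to at least the fraction $(D-1)/D$ of the stability threshold $2/\eta$. The law holds in discrete time and allows ReLU gates to keep switching. For linear networks trained on one example, we compute the limiting sharpness of every stable, nontrivial perturbation scaling. Only the Maximal Update and Perturbation Parameterization ($\mu$P²) reaches the flattest minimum.

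## 1 Introduction

SAM (Foret et al., 2021) evaluates each gradient at adversarially perturbed weights, with the aim of finding flat minima. Haas et al. (2024) classified the ways of scaling this perturbation with the width $n$. In $\mu$P (Yang and Hu, 2021), a global radius can effectively perturb only the output layer, whereas their layerwise scaling $\mu$P² effectively perturbs every layer. Their theory determines the size of perturbations over a fixed number of steps. It does not say which minimum each scaling selects.

One might expect a layer with vanishing perturbations to behave as it does under SGD and simply miss the benefit of SAM. We show that it is actively sharpened. The perturbed layers flatten themselves by rescaling the network at the expense of the others, and only the finite learning rate stops this process.

Consider a bias-free MLP with $L\ge1$ hidden layers of width $n$, scalar output, and activation $\phi$ equal to ReLU or the identity. It has $D=L+1$ weight matrices. In the coordinates
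$$\theta^1=n^{-1/2}W^1,\qquad \theta^l=W^l\quad(2\le l\le L),\qquad \theta^D=n^{1/2}W^D,$$
the $\mu$P learning rates all equal $\eta$ and the $\mu$P initialization has spectral norms $O(1)$. The network is
$$x^0=\xi,\qquad h^l=\theta^lx^{l-1},\qquad x^l=\phi(h^l),\qquad f=\theta^Dx^L .$$

We train on examples $(\xi_i,y_i)_{i\le N}$ with the square loss and batch size one. Write $f_i$ for the output on $\xi_i$ and $r=(f_i-y_i)_i$ for the residual vector. Gradients are computed by backpropagation, with $\mathrm{ReLU}'(0)=0$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_*$ is spectral.

At step $t$, let $v_t=\nabla f_{i_t}(\theta_t)$ and $s_t=\operatorname{sign}r_{i_t}(\theta_t)$, with $\operatorname{sign}0=1$. The perturbation scalings of Haas et al. then read
$$
\varepsilon_t^l=\frac{\rho\,s_t\,p_l\,v_t^l}{(\sum_mq_m\|v_t^m\|^2)^{1/2}},\qquad
\tilde\theta_t=\theta_t+\varepsilon_t,\qquad
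\theta_{t+1}=\theta_t-\eta\chi_t\tilde v_t, \tag{SAM}
$$
where $\chi_t=r_{i_t}(\tilde\theta_t)$ and $\tilde v_t=\nabla f_{i_t}(\tilde\theta_t)$. We set $\varepsilon_t=0$ if $v_t=0$. In terms of their exponents $d,d_l$, the input, hidden and output layers have
$$p=(n^{-1-d-d_1},\,n^{-d-d_l},\,n^{1-d-d_D}),\qquad q=(n^{-1-2d_1},\,n^{-2d_l},\,n^{1-2d_D}).$$

Their stability and normalization conditions become $0<p_l,q_l\le1$ and $\max_lq_l=1$, which we assume throughout. Layer $l$ is *effectively perturbed* when $p_l=1$. Thus $\mu$P² has $p\equiv1$. *Standard SAM*, with global radius $\rho n^{-1/2}$, has
$$p=q=(n^{-2},n^{-1},\dots,n^{-1},1).$$

The *sharpness* of layer $l$ at step $t$ is $\lambda_t^l=\|\tilde v_t^l\|^2$, and $\lambda_t=\sum_l\lambda_t^l$. The latter is the top Gauss–Newton eigenvalue of the current loss in the metric of the $\mu$P learning rates. Its stability threshold is $2/\eta$.

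**Contributions.**

1. We show that standard SAM raises sharpness to $\frac{L}{L+1}\cdot\frac2\eta$, even when started at the flattest minimum (Theorem 1). This needs no assumption on the trajectory.
2. We prove an equipartition law for all stable perturbation scalings (Theorem 4). It fixes the average sharpness of each ineffectively perturbed layer at $2/(D\eta)$ (Corollary 5). The error bounds are uniform in width for linear networks and for ReLU networks with one hidden layer.
3. We solve the case of a deep linear network and one example (Theorem 6). This shows that the constant $L/(L+1)$ is attained as $\eta\to0$, and it characterizes $\mu$P² by the minimum it selects.

## 2 Background and related work

**Sharpness Aware Minimization.** Bartlett et al. (2023) and Wen et al. (2023) show that SAM oscillates across a valley of minimizers and drifts toward lower sharpness. Long and Bartlett (2024) derive an analogue for SAM of the edge of stability (Cohen et al., 2021). These analyses use smooth losses and the same metric for perturbation and update, whereas in $\mu$P the two metrics differ by powers of $n$. Mueller et al. (2023) observed experimentally that perturbing only normalization layers can give sharper solutions than SAM.

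**Balance between layers.** Gradient flow conserves differences of squared layer norms (Du et al., 2018), and finite steps break this law (Kunin et al., 2021). Ziyin et al. (2024) show that SGD balances gradient noise across layers, which can sharpen or flatten the network. Closest to our work are Li et al. (2024) and Cao et al. (2025). They compute how SAM changes these norm differences as $\eta\to0$, for two and for several factors respectively. Identity (1) below is the finite-step form of their computation.

These balance laws compare layers with one another. We also determine the common value, using a second identity in the spirit of the fluctuation–dissipation relations of Yaida (2019). Most of the work lies in proving that identity across ReLU kinks. The resulting sharpness is of order $1/\eta$, so a finite step size is essential.

**Techniques.** Definition 3 is a quantitative version of the kink qualification of Griewank and Walther (2016). The induction in Step 1 of Lemma 8 resembles the perceptron cycling theorem (Block and Levin, 1970). The proof of Theorem 6 uses the projection method of Li et al. (2022) and Wen et al. (2023).

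## 3 Standard SAM sharpens wide neural networks

**Assumptions.** Except in Proposition 2, the inputs are linearly independent and the labels are nonzero. Every $B$ consecutive steps visit all examples, for some fixed $B$. This covers cyclic order and random reshuffling. All proofs are in Appendix A.

**Theorem 1 (Standard SAM forces sharpness of order $1/\eta$).** *Suppose that the network is linear, or $L=1$, or $N=1$. Fix $\eta>0$ and $0<\delta<L/D$. There is a constant $K$, depending only on the data, $L$, $\eta$ and $\delta$, with the following property. For every $n\ge K$ and $S>0$, and all sufficiently small $\rho>0$, run standard SAM from any $\theta_0$ with $\|\theta_0\|\le S$ and $\|r(\theta_0)\|\le\rho$. Then at some time $t\le K(n+S^2)/\rho^2$,*
$$\max_i\ \sup_{\|\theta-\theta_t\|\le\rho}\|\nabla f_i(\theta)\|^2\ \ge\ \frac2\eta\Big(\frac{L}{L+1}-\delta\Big).$$
*Up to the first such time, the training loss is $O(\rho^2)$.*

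SGD does not move from a zero-loss point. Standard SAM leaves it for a much sharper one, and lowering the learning rate makes this worse.

There is no conflict with results on Euclidean sharpness. In the original coordinates, that sharpness is $n\sum_lp_l\lambda^l$, which gives almost no weight to the first $L$ layers.

A related inequality holds for arbitrary data and away from zero loss. Define the average sharpness of layer $l$ by weighting each step with its perturbed loss:
$$\bar\lambda_T^l=\frac{\sum_{t<T}\chi_t^2\lambda_t^l}{\sum_{t<T}\chi_t^2}.$$

**Proposition 2 (Perturbations that affect the loss sharpen all earlier layers).** *Run standard SAM with $\rho\le1$ at any depth, on any data in any order. Suppose $\|\theta_t^l\|_*\le R$ for all $l$ and $t\le T$. Let $a>0$ and $b$ be the root mean squares of $\chi_t$ and $r_{i_t}(\theta_t)$ over $t<T$. Then, for every $l\le L$,*
$$\frac\eta2\bar\lambda_T^l\ \ge\ 1-\frac ba-\frac{C_0\rho}{a\sqrt n}-\frac{C_0n}{a^2T},$$
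*where $C_0$ depends only on $R,L,\eta$ and $\max_i\|\xi_i\|$.*

For example, suppose that the perturbation quadruples the average loss and that $a$ is at least of order $\rho$. Then each of the first $L$ layers has average sharpness at least $1/\eta-o(1)$, as $T\to\infty$ and then $n\to\infty$.

## 4 Sharpness Aware Minimization in the long-time limit

### 4.1 Equipartition under layerwise perturbation scaling

Define the *work* done in layer $l$ at step $t$ by
$$w_t^l=\chi_t\langle\varepsilon_t^l,\tilde v_t^l\rangle+\frac\eta2\chi_t^2\lambda_t^l .$$
The first term comes from the perturbation and the second from the finite step. Homogeneity gives $\langle\tilde\theta_t^l,\tilde v_t^l\rangle=f_{i_t}(\tilde\theta_t)$. Expanding squares therefore yields, for any point $\theta^*$,
$$\|\theta_{t+1}^l\|^2-\|\theta_t^l\|^2=2\eta\big(w_t^l-\chi_tf_{i_t}(\tilde\theta_t)\big),\tag{1}$$
$$\|\theta_{t+1}-\theta^*\|^2-\|\theta_t-\theta^*\|^2=2\eta\Big(\sum_lw_t^l-\chi_t\langle\tilde v_t,\tilde\theta_t-\theta^*\rangle\Big).\tag{2}$$

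By (1), all layers do the same average work along a bounded run. If $\theta^*$ is a nearby zero-loss point with compatible gates, the inner product in (2) is close to $\chi_t$. This suggests that the total work averages to $\chi_t^2$. The next condition lets us construct such points.

**Definition 3 (Regularity).** Let $R\ge D$. A point $\theta$ is *$R$-regular* if:

(a) $\|\theta^l\|_*\le R$ for all $l$.

(b) In the ReLU case, if $\|r(\theta)\|\le\frac12\min_i|y_i|$, the following holds for each neuron $j$ in each layer $2\le l\le L$. The matrix $X$ whose columns are the $x^{l-1}(\xi_i)$ with $|h_j^l(\xi_i)|\le1/R$ satisfies $\|Xu\|\ge\|u\|/R$ for all $u$.

Part (a) is the upper bound in the spectral condition of $\mu$P. Part (b) lets a neuron sit at a kink on several examples, provided their features are independent. It is void for linear networks and for $L=1$. For $N=1$ it follows from (a) after enlarging $R$, because $\|x^{l-1}\|\ge|f|/R^L$.

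**Constants.** Below, $c_0,C_0>0$ depend only on the data, $L,\eta,B,R$. The same holds for $c,C>0$, except that these may also depend on $n$ for ReLU networks with $L\ge2$. Their values may change from line to line.

**Theorem 4 (Equipartition).** *Let $\rho\le c$. Suppose that $\theta_0,\dots,\theta_T$ are $R$-regular, that $\|r(\theta_0)\|\le c$, and that $\eta\lambda_t\le2-1/R$ for $t<T$. Put $t_0=\lceil C\log(1/\rho)\rceil$, or $t_0=0$ if $\|r(\theta_0)\|\le\rho$. Then $\|r(\theta_t)\|\le C\rho$ for $t_0\le t\le T$, and every layer satisfies*
$$\Big|\sum_{t_0\le t<T}\Big(w_t^l-\frac{\chi_t^2}{D}\Big)\Big|\le C(\rho^3T+n).$$

Time $0$ may be any moment of training. Each layer does the share $1/D$ of the work, whatever its perturbation scale. A layer with $\varepsilon^l\approx0$ has to supply its whole share through its sharpness.

**Corollary 5 (Sharpness of ineffectively perturbed layers).** *Consider an infinite $R$-regular run with $\rho\le c$ and $\liminf_t\|r(\theta_t)\|<c$.*

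*(a) Suppose that $\limsup_t\eta\lambda_t<2-1/R$ and $\liminf_TT^{-1}\sum_{t<T}\chi_t^2\ge\sigma^2\rho^2$ for some $\sigma>0$. Then, for every $l$,*
$$\limsup_{T\to\infty}\Big|\frac\eta2\bar\lambda_T^l-\frac1D\Big|\le\frac{C\rho}{\sigma^2}+\frac{C_0p_l}{\sigma}.$$

*(b) For standard SAM with $n\ge C_0$, the first hypothesis of (a) implies the second with $\sigma=c_0$. Without either hypothesis,*
$$\limsup_{t\to\infty}\frac\eta2\lambda_t\ \ge\ \frac L{L+1}-C\rho-\frac{C_0}n .$$

Thus $m$ ineffectively perturbed layers together take up the fraction $m/D$ of the stability threshold. The rate at which their perturbations vanish affects only the error term.

### 4.2 Only $\mu$P² reaches the flattest minimum

Now take a linear network and one example $(\xi,y)$. Write $\lambda^l(\theta)=\|\nabla_{\theta^l}f\|^2$ and $\lambda=\sum_l\lambda^l$. The least sharpness at zero loss is
$$\lambda_{\min}=D\big(\|\xi\|\,|y|^L\big)^{2/D}.$$
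The lower bound follows from (3) below and the AM–GM inequality, and aligned rank-one layers of equal norm attain it. Put $\eta_*=2/\lambda_{\min}$.

**Theorem 6 (Limiting sharpness characterization).** *Let $\max_lp_l=1$. Start at a zero-loss point with $\|\theta_0^l\|_*\le R$ and $\eta\lambda(\theta_0)\le2-1/R$. Let $\mu_*>0$ solve*
$$\prod_{l=1}^D(\eta+\mu_*p_l)=\eta_*^D .$$
*Then, whenever $\rho e^{C_0\rho^2t}\le c_0$,*
$$\Big|\lambda^l(\theta_t)-\frac{2}{D(\eta+\mu_*p_l)}\Big|\le C_0\big(e^{-c_0\rho^2t}+\rho e^{C_0\rho^2t}\big).$$

Taking $t=\lfloor\tau/\rho^2\rfloor$ and letting $\rho\to0$, then $\tau\to\infty$, gives a limiting sharpness $\lambda_\infty$, uniformly in width. By AM–GM, $\lambda_\infty\ge\lambda_{\min}$, with equality exactly when all $p_l$ agree. This is $\mu$P². If exactly $m$ layers are ineffectively perturbed, then
$$\lim_{n\to\infty}\lambda_\infty=\frac2\eta\left[\frac mD+\frac{D-m}{D}\Big(\frac\eta{\eta_*}\Big)^{D/(D-m)}\right].$$

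For instance, let $L=3$, $\|\xi\|=|y|=1$ and $\eta=0.01$. From the same minimum, $\mu$P² reaches sharpness $4$, while standard SAM in a wide network reaches about $150$.

## 5 Future work

For deep ReLU networks, our admissible radius depends on the width, and with several examples we assume Definition 3(b) along the run. We do not know whether either restriction can be removed. Our results concern the square loss and batch size one, without momentum or weight decay. We report no experiments and make no claim about generalization. The averages $\bar\lambda_T^l$ use only quantities that SAM already computes, so the law can be tested cheaply outside these assumptions.

## Appendix A: Proof of main results

### A.1 Preliminaries

Let $z^l=\partial f/\partial h^l$ for $l\le L$, and $z^D=1$. Then $\nabla_{\theta^l}f=z^l(x^{l-1})^\top$, and $f=\langle z^l,h^l\rangle=\langle z^l,x^l\rangle$ for $l\le L$. Hence
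$$\|\theta^l\|_*\|\nabla_{\theta^l}f\|\ge|f|,\qquad
\prod_{l=1}^D\|\nabla_{\theta^l}f\|^2=\|\xi\|^2\prod_{l=1}^L\|z^l\|^2\|x^l\|^2\ge\|\xi\|^2f^{2L}.\tag{3}$$

On the convex set where all spectral norms are at most $2R$, the outputs and preactivation vectors are $C_0$-Lipschitz. With its gates frozen, the network is multilinear, with derivatives bounded by $C_0$ on this set.

If $\theta_t$ is regular and $\rho,\|r(\theta_t)\|\le c_0$, then (3) bounds the denominator in (SAM) from below. It follows that
$$\|\varepsilon_t^l\|\le C_0\rho p_l,\qquad
|\chi_t|+\|\theta_{t+1}-\theta_t\|+\|r(\theta_{t+1})\|\le C_0\big(\|r(\theta_t)\|+\rho\big).\tag{4}$$

Let $(\xi_i^\dagger)$ be the dual basis of $(\xi_i)$ in their span. Define
$$e_t=\sum_lw_t^l-\chi_t^2,\qquad E_t=\sum_{\tau<t}e_\tau .$$
A *gate* of a ReLU network is a triple $g=(l,j,i)$, with value $h_g=h_j^l(\xi_i)$ and state $\phi'(h_g)$. Linear networks have no gates.

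### A.2 Zero-loss points with prescribed gates

**Lemma 7 (Anchors).** *Let $\theta$ be $R$-regular, let $Z$ be a set of gates, and put $\alpha=\|r(\theta)\|+(\sum_{g\in Z}h_g(\theta)^2)^{1/2}$. If $\alpha\le c$, there is a zero-loss point $\theta^*$ with $\|\theta^*-\theta\|\le C\alpha$, at which the gates in $Z$ vanish and all other gates keep their signs.*

*Proof.* We modify the layers in order. Adding $\sum_i\Delta_i(\xi_i^\dagger)^\top$ to $\theta^1$ changes $h^1(\xi_i)$ by $\Delta_i$. So, at cost $C\alpha$, we can set the first-layer gates in $Z$ to zero and preserve the others.

In a layer $l\ge2$, the incoming features have now moved by $O(\alpha)$. For each neuron, consider the examples on which its original preactivation was at most $1/R$ in absolute value. These include all its gates in $Z$. Their features still satisfy Definition 3(b), with lower bound $1/(2R)$. An $O(\alpha)$ change of the neuron's weights therefore sets its gates in $Z$ to zero and restores the original values on the rest of these examples. Its remaining gates move by $O(\alpha)<1/R$ and keep their signs.

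Finally, multiply each $h^1(\xi_i)$ by $y_i/f_i=1+O(\alpha)>0$. By homogeneity, this gives zero loss and preserves all signs and zeros. For linear networks, only this last step is needed. ∎

### A.3 The window estimate

**Lemma 8 (Window estimate).** *Let $I$ be a time interval of $T\ge1$ steps whose iterates are $R$-regular, and let $b$ be an endpoint of $I$. Suppose that*
$$\zeta^2\ge\rho^2+\|r(\theta_b)\|^2+\max_{t\in I}(E_t-E_b),\qquad 0<T\zeta\le c.$$
*If $b$ is the right endpoint, suppose also that $\|r(\theta_t)\|\le\zeta$ on $I$. Then $E_t-E_b\ge-C\zeta^2$ on $I$.*

*Proof.* List the iterates as $\vartheta_0=\theta_b,\vartheta_1,\dots,\vartheta_T$, moving away from $b$. Let $\tilde\vartheta_k,\chi_k,\tilde v_k,i_k$ belong to the step joining $\vartheta_k$ and $\vartheta_{k+1}$. Thus $\vartheta_{k+1}=\vartheta_k\mp\eta\chi_k\tilde v_k$, with a fixed sign. Put
$$M_k=\zeta+\max_{k'\le k}\|\vartheta_{k'}-\vartheta_0\|.$$
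Apply (4) at the chronologically earlier end of step $k$. While $M_k\le c$, it gives
$$|\chi_k|+\|\tilde\vartheta_k-\vartheta_0\|+M_{k+1}\le CM_k.\tag{5}$$

We prove that $TM_T\le c'$ implies $M_T\le C'\zeta$, for suitable constants $c',C'$. The premise then holds by induction on $T$, since $M_{T-1}\le C'\zeta$ and (5) give $TM_T\le CC'T\zeta\le c'$. So assume $TM_T\le c'$.

**Step 1: Envelopes for the gates.** We claim that there are numbers $m_g$ with
$$\sum_gm_g^2\le C,\qquad |h_g(\tilde\vartheta_k)-h_g(\vartheta_0)|\le m_gM_k\quad(k<T).\tag{6}$$
If $C$ may depend on $n$, constant $m_g$ suffice by (5). It remains to treat ReLU networks with $L=1$ uniformly in width.

We first bound partial sums of the residuals. We have
$$(\vartheta_k^1-\vartheta_0^1)\xi_i^\dagger=\mp\eta\sum_{k'<k,\ i_{k'}=i}\chi_{k'}\tilde z_{k'}^1 .$$
Take the inner product with $\vartheta_0^1\xi_i$, and use
$$\langle\tilde z_{k'}^1,\vartheta_0^1\xi_i\rangle=f_i(\tilde\vartheta_{k'})+O(M_k)=y_i+O(M_k).$$
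Since $y_i\ne0$, this gives
$$\Big|\sum_{k'<k,\ i_{k'}=i}\chi_{k'}\Big|\le CM_k+CkM_k^2\le CM_k.\tag{7}$$

Fix a neuron $j$. Write $u_k,a_k$ for its input and output weights at $\vartheta_k$, and $\tilde u_k,\tilde a_k$ for those at $\tilde\vartheta_k$. Set
$$m_j=|a_0|+\sum_{k<T}\big(|\tilde a_k-a_0|+|a_{k+1}-a_0|\big).$$
Minkowski's inequality gives $(\sum_jm_j^2)^{1/2}\le R+CTM_T\le C$.

Fix $k_*<T$ and put $\nu=m_jM_{k_*}$. The update and the perturbation of $u$ are each proportional to an output weight of this neuron, so
$$\|\tilde u_k-u_k\|+\|u_{k+1}-u_k\|\le C\nu\qquad(k\le k_*).$$
Say that example $i$ *switches* on a block $[k_1,k_2)\subseteq[0,k_*)$ if $\phi'(\langle\tilde u_k,\xi_i\rangle)$ is not constant there. If it does not switch, then (7) and the definition of $m_j$ give
$$|\langle u_{k_2}-u_{k_1},\xi_i^\dagger\rangle|\le\eta\Big|\sum_{k_1\le k<k_2,\ i_k=i}\chi_k\big(a_0+(\tilde a_k-a_0)\big)\Big|\le C\nu.\tag{8}$$

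We show by induction on $s\le N$ that $\|u_{k_2}-u_{k_1}\|\le C_s\nu$ whenever at most $s$ examples switch. This difference lies in the span of the inputs, so (8) settles $s=0$.

Now let the switching set $A$ have size $s\ge1$. Let $k'$ be the first index such that all of $A$ switch on $[k_1,k'+1)$. For $k_1\le k\le k'$, fewer than $s$ examples switch on $[k_1,k)$. By induction, all these $\tilde u_k$ lie within $C\nu$ of $u_{k_1}$. Each gate in $A$ takes both states among them, so $|\langle u_{k_1},\xi_i\rangle|\le C\nu$ for $i\in A$. The same argument from the right end gives $|\langle u_{k_2},\xi_i\rangle|\le C\nu$ for $i\in A$.

The families $(\xi_i)_{i\in A}$ and $(\xi_i^\dagger)_{i\notin A}$ are each independent and are orthogonal to one another. Together they form a basis of the span. The bounds just obtained and (8) therefore complete the induction.

Taking the block $[0,k_*)$ proves (6), with $m_g=Cm_j$.

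**Step 2: An anchor compatible with every step.** Let $Z_k$ contain the gates whose state at some $\tilde\vartheta_{k'}$, $k'<k$, differs from their state at $\vartheta_0$. A gate in $Z_{k+1}\setminus Z_k$ has $|h_g(\vartheta_0)|\le m_gM_k$ by (6). Put
$$\pi_k=\sum_{g\in Z_{k+1}\setminus Z_k}m_g^2,\qquad\text{so that}\qquad\sum_k\pi_k\le C.$$
For each $k$, Lemma 7 applied to $(\vartheta_0,Z_k)$ gives a zero-loss point $\theta^*$ with
$$\|\theta^*-\vartheta_0\|^2\le C\Big(\zeta^2+\sum_{k'<k}\pi_{k'}M_{k'}^2\Big)\le CM_k^2.\tag{9}$$

Let $k'<k$. Every gate either vanishes at $\theta^*$ or has the same state there as at $\tilde\vartheta_{k'}$. The network with gates frozen at $\tilde\vartheta_{k'}$ thus agrees with the true network at both points. Taylor's formula for the frozen network gives
$$\langle\tilde v_{k'},\tilde\vartheta_{k'}-\theta^*\rangle=\chi_{k'}+O(M_k^2).$$
Let $t$ be the time of $\vartheta_k$. Summing (2), in either time direction, gives
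$$\|\vartheta_k-\theta^*\|^2-\|\vartheta_0-\theta^*\|^2=2\eta(E_t-E_b)+O(kM_k^3).\tag{10}$$

**Step 3: Closing the estimate.** Combine (9), (10) and $E_t-E_b\le\zeta^2$ to bound $\|\vartheta_k-\vartheta_0\|^2$. The resulting bound is nondecreasing in $k$, so
$$M_k^2\le C\zeta^2+C\sum_{k'<k}\pi_{k'}M_{k'}^2+Cc'M_k^2 .$$
For small $c'$, the last term is absorbed on the left. The discrete Grönwall inequality then gives $M_T^2\le C\zeta^2\exp(C\sum_k\pi_k)\le C'^2\zeta^2$. Substituting this into (9) and (10) yields $E_t-E_b\ge-C\zeta^2$. ∎

### A.4 Proof of Theorem 4

**The residual falls to $O(\rho)$.** While the residual is small, (4) and $\eta\lambda_t\le2-1/R$ imply
$$e_t=\chi_t\langle\varepsilon_t,\tilde v_t\rangle-\Big(1-\frac{\eta\lambda_t}2\Big)\chi_t^2\le C\rho^2-\frac{\chi_t^2}{4R}.$$
Each example is visited in $[t,t+B)$, so $\|r(\theta_t)\|\le C\rho+C\sum_{t\le\tau<t+B}|\chi_\tau|$. Consequently
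$$E_{t+B}-E_t\le C\rho^2-c\|r(\theta_t)\|^2.\tag{11}$$

Let $H$ and $J$ be large constants. Suppose that $a=\|r(\theta_b)\|\ge H\rho$, and that $a$ is small in terms of $J$. By (4), the residual is at most $C^{JB}a$ during the next $JB$ steps, so the preceding estimates apply.

Suppose that the residual stays above $a/2$ throughout these steps. For large $H$, (11) shows that $E$ falls by at least $ca^2$ in each block of $B$ steps. Within a block it rises by at most $CB\rho^2\le a^2$. Lemma 8 with $\zeta=2a$ then gives $Jca^2\le Ca^2$, with $c,C$ independent of $J$. This is false for large $J$.

Hence a small residual above $H\rho$ halves within $JB$ steps, unless the run ends first. It falls below $H\rho$ within $C\log(1/\rho)$ steps. By (4), each later excursion above $H\rho$ starts at size $O(\rho)$. It therefore lasts a bounded number of steps and remains $O(\rho)$. This proves the first assertion.

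**The total work is $\chi_t^2$ on average.** Assume $T\ge t_0$, and divide $[t_0,T]$ into windows of $\lfloor c/\rho\rfloor$ steps, the last possibly shorter. In each window, choose a time $b$ that maximizes $E$. Apply Lemma 8 on both sides of $b$, with $\zeta=C\rho$. It shows that $E$ varies by at most $C\rho^2$ on the window. Summing over windows gives
$$|E_T-E_{t_0}|\le C\rho^2(1+\rho T).\tag{12}$$

**The layers share it equally.** We have $Dw_t^l-\chi_t^2=e_t+\sum_m(w_t^l-w_t^m)$. By (1), each difference $w_t^l-w_t^m$ telescopes. Its sum is $O(n)$ because $\|\theta^l\|^2\le nR^2$. Together with (12), this proves the theorem. ∎

### A.5 Proof of Corollary 5

For (a), start Theorem 4 at a late time with small residual. The discarded steps do not affect the limiting averages. Divide its conclusion by $\sum_t\chi_t^2$. The perturbation term is bounded using (4) and Cauchy–Schwarz:
$$\Big|\sum_t\chi_t\langle\varepsilon_t^l,\tilde v_t^l\rangle\Big|\le C_0\rho p_l\Big(T\sum_t\chi_t^2\Big)^{1/2}.$$

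For (b), the output is linear in $\theta^D$, and the other perturbations have norm at most $C_0\rho/n$. Once the residual is small, (3) gives
$$s_t\chi_t\ \ge\ \frac{\rho\|v_t^D\|^2}{\|v_t\|}-\frac{C_0\rho}n\ \ge\ c_0\rho.\tag{13}$$
This proves the first claim. If $\limsup_t\eta\lambda_t<2-1/R$, sum (a) over $l\le L$. Otherwise the second claim holds because $2-1/R\ge2L/D$. ∎

### A.6 Proof of Theorem 1

Put $\Lambda=\frac2\eta(L/D-\delta)$. Suppose that, for every $t<T$, all $\|\nabla f_i\|^2$ are below $\Lambda$ on the ball of radius $\rho$ about $\theta_t$. This ball contains $\tilde\theta_t$. Each $f_i$ is $\sqrt\Lambda$-Lipschitz on it, since $f_i$ is locally Lipschitz and backpropagation gives its true gradient almost everywhere. In this proof, $\kappa,K>0$ depend only on the data, $L,\eta,\delta$.

Consider a step $t<T$ of length at most $1$, with $|f_{i_t}|\ge|y_{i_t}|/2$ at both $\theta_t$ and $\tilde\theta_t$. We record two consequences of the product formula (3).

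*First,* every layer gradient at $\theta_t$ has norm at least $\kappa$. Thus $\|\varepsilon_t^l\|\le K\rho/n$ for $l\le L$. The argument for (13) gives $|\chi_t|\ge\kappa\rho$ when $n\ge K$. Enlarging $K$,
$$\sum_{l\le L}w_t^l\le\Big(\frac LD-\frac\delta2\Big)\chi_t^2.\tag{14}$$

*Second,* omitting the last layer from the product gives
$$\Lambda^L\ge\|\xi_{i_t}\|^2f_{i_t}(\tilde\theta_t)^{2L-2}\|\tilde z_t^L\|^2,$$
so $\|\tilde z_t^L\|\le K$. A coordinate of $\theta^D$ changes only if its neuron is active at $\tilde\theta_t$. In that case, its perturbed value is a coordinate of $\tilde z_t^L$, so its updated value has modulus at most $K+2$. As long as all steps are of this kind,
$$\|\theta_t^D\|^2\le\|\theta_0^D\|^2+(K+2)^2n.\tag{15}$$

Set $U^2=S^2+D(K+2)^2n+1$. In the three cases of the theorem, there is an $R$ such that all points of norm at most $U+1$ are $R$-regular. We prove by induction that
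$$\|\theta_t\|^2\le U^2-\kappa\rho^2t\qquad(t\le T).\tag{16}$$

Suppose this holds before time $t$. Since $\eta\Lambda\le2-1/R$, Theorem 4 shows that the earlier residuals are $O(\rho)$. For small $\rho$, all earlier steps are then of the kind considered above, and $\theta_t$ is regular. So (12) applies on $[0,t]$.

Let $V_t=\sum_{l\le L}\|\theta_t^l\|^2-L\|\theta_t^D\|^2$. By (1) and (14),
$$V_{\tau+1}-V_\tau=2\eta\Big(D\sum_{l\le L}w_\tau^l-L\chi_\tau^2-Le_\tau\Big)\le-\eta D\delta\chi_\tau^2-2\eta Le_\tau .$$
Sum over $\tau<t$ and use (12). For small $\rho$, this gives $V_t\le V_0+1-\kappa\rho^2t$. Since $\|\theta_t\|^2=V_t+D\|\theta_t^D\|^2$, (15) now yields (16).

Thus $T\le U^2/(\kappa\rho^2)$, which is the stated time bound. The loss bound follows from Theorem 4. ∎

### A.7 Proof of Proposition 2

For standard SAM, the denominator in (SAM) is at least $\sqrt{p_l}\|v_t^l\|$. Hence $\|\varepsilon_t^l\|\le\rho/\sqrt n$ for $l\le L$, and
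$$\chi_t-r_{i_t}(\theta_t)=\langle\varepsilon_t^D,\tilde v_t^D\rangle+O(\rho/\sqrt n).$$
It follows that
$$w_t^l-w_t^D\le\frac\eta2\chi_t^2\lambda_t^l-\chi_t\big(\chi_t-r_{i_t}(\theta_t)\big)+\frac{C_0\rho|\chi_t|}{\sqrt n}.$$
By (1), the left side sums to at least $-C_0n$. Divide by $a^2T$ and apply Cauchy–Schwarz. ∎

### A.8 Proof of Theorem 6

All constants in this proof are independent of width. Define
$$\lambda_P=\sum_lp_l\lambda^l,\qquad\lambda_Q=\sum_lq_l\lambda^l,\qquad\Phi=\frac{\lambda_P}{2-\eta\lambda},\qquad\mu=\frac1\Phi .$$
Differentiation gives
$$\nabla\Phi=\frac{\Phi^2}{\lambda_P}\sum_l(\eta+\mu p_l)\nabla\lambda^l.\tag{17}$$
On the manifold $\mathcal M=\{f=y\}$, consider the flow
$$\dot\Theta=-\eta\,\frac{\lambda_P}{\lambda_Q}\,\nabla_{\mathcal M}\Phi,\qquad\Theta(0)=\theta_0.\tag{18}$$

**The flow converges.** While $\eta\lambda<2$, (3) keeps every $\lambda^l$ in $[c,C]$. Since $\Phi$ decreases, $2-\eta\lambda=\lambda_P/\Phi\ge c$. These bounds therefore persist, and $\mu\in[c,C]$.

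Put $\beta_l=(\eta+\mu p_l)\lambda^l$, so that $\sum_l\beta_l=2$. Let $\psi_l$ be the angle between $x^l$ and $z^l$. The product formula (3) bounds $\cos^2\psi_l$ from below and gives
$$\sum_{l\le D}\log\frac{\eta+\mu_*p_l}{\eta+\mu p_l}=-\sum_{l\le D}\log\frac{D\beta_l}2-\sum_{l\le L}\log\cos^2\psi_l .$$
Since $\sum_l\beta_l=2$, the right side is comparable to
$$G^2=\sum_l(\beta_l-2/D)^2+\sum_l\sin^2\psi_l .$$
Since $\max_lp_l=1$, the left side is comparable to $\mu_*-\mu$. Writing $\Phi_*=1/\mu_*$, we obtain
$$cG^2\le\Phi-\Phi_*\le CG^2.\tag{19}$$

Let $\varrho=\max_l\|\theta^l\|_*$. For a symmetric matrix $A$ with $\|A\|=1$, vary $(\theta^l,\theta^{l+1})$ in the direction $(A\theta^l,-\theta^{l+1}A)$. This direction is tangent to $\mathcal M$ and has norm at most $2\varrho$. Among the forward and backward vectors, it changes only $x^l$ and $z^l$. By (17), the derivative of $\Phi$ along it is
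$$\frac{2\Phi^2}{\lambda_P}\big\langle A,\ \beta_{l+1}\hat x\hat x^\top-\beta_l\hat z\hat z^\top\big\rangle,$$
where $\hat x,\hat z$ are the unit vectors along $x^l,z^l$. The second matrix in this inner product has squared norm $(\beta_{l+1}-\beta_l)^2+2\beta_l\beta_{l+1}\sin^2\psi_l$. Optimizing over $A$ and $l$ gives
$$\|\nabla_{\mathcal M}\Phi\|\ge cG/\varrho\ge c\sqrt{\Phi-\Phi_*}\,/\varrho.$$

If $\Phi=\Phi_*$, the flow is stationary. Otherwise, for almost every $\tau$,
$$-\frac d{d\tau}\sqrt{\Phi-\Phi_*}\ \ge\ \frac{c\|\dot\Theta\|}{\varrho}\ \ge\ c\Big|\frac d{d\tau}\log\varrho\Big|.$$
Thus $\varrho\le C$, the flow exists for all time, and $\Phi-\Phi_*$ decays exponentially. By (19) and $\lambda^l=\beta_l/(\eta+\mu p_l)$,
$$\Big|\lambda^l(\Theta(\tau))-\frac2{D(\eta+\mu_*p_l)}\Big|\le Ce^{-c\tau}.\tag{20}$$

**SAM follows the flow.** Work in a neighbourhood of the flow of small fixed radius. There $|1-\eta\lambda|\le\gamma$ for a constant $\gamma<1$. While $r_t=r(\theta_t)=O(\rho)$, Taylor's formula gives
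$$\chi_t=r_t+\frac{s_t\rho\lambda_P}{\sqrt{\lambda_Q}}+O(\rho^2),\qquad r_{t+1}=r_t-\eta\lambda\chi_t+O(\rho^2).$$
Write $r_t=s_t(1+\omega_t)\rho\eta\lambda\Phi/\sqrt{\lambda_Q}$, with all functions evaluated at $\theta_t$. Then $\omega_0=-1$. If $|\omega_t|\le1$, these equations show that $s_{t+1}=-s_t$ and $\omega_{t+1}=(\eta\lambda-1)\omega_t+O(\rho)$. By induction, $|\omega_t|\le\min(1,\gamma^t+C\rho)$. Therefore
$$\chi_t=\frac{2s_t\rho\Phi}{\sqrt{\lambda_Q}}+O(\rho\gamma^t+\rho^2).\tag{21}$$

Let $\Pi(\theta)\in\mathcal M$ be obtained by following the vector field $\nabla f/\|\nabla f\|^2$ for time $y-f(\theta)$. Its first three derivatives are bounded on our neighbourhood. On $\mathcal M$, the derivative $\Pi'$ is the orthogonal projection onto the tangent space.

Since $\Pi$ is constant along gradient lines, $\Pi'v=0$ for $v=\nabla f$. Differentiating this gives $\Pi''[v,v]=-\Pi'\nabla^2f\,v$. Hence
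$$\Pi(\theta_{t+1})-\Pi(\theta_t)=-\Pi'\nabla^2f\Big(\eta\chi_t\varepsilon_t+\frac{\eta^2\chi_t^2}2v_t\Big)+O(\rho^3).$$
Insert (21), and use (17) together with $\nabla\lambda^l=2\nabla^2f\,v^l$. The right side becomes
$$-\rho^2\eta\,\frac{\lambda_P}{\lambda_Q}\,\Pi'\nabla\Phi+O(\rho^3+\rho^2\gamma^t).$$

As $\theta_t-\Pi(\theta_t)=O(\rho)$, this is an Euler step of size $\rho^2$ for (18), up to the displayed error. The discrete Grönwall inequality gives
$$\|\theta_t-\Theta(\rho^2t)\|\le C\rho e^{C\rho^2t}.$$
The iterates therefore stay in the neighbourhood throughout the stated range of $t$. Each $\lambda^l$ is $C$-Lipschitz there, so (20) completes the proof. ∎
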